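\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Agg}{\operatorname{Agg}}
\allowdisplaybreaks

\title{VelFBO: Towards Sample- and Communication-optimal\\ Federated Bilevel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Federated bilevel optimization (FBO) models nested learning problems whose data are spread over $n$ clients, of which $P$ take part in each round. The SimFBO method of Yang, Xiao and Ji reaches $\E\|\nabla\Phi\|^2\le\epsilon$ with sample complexity $\cO(\epsilon^{-2}/P)$. It uses $\cO(\epsilon^{-1})$ rounds under full participation and $\cO(\epsilon^{-2}/P)$ rounds otherwise. We propose VelFBO, a method without inner solves that tracks the velocity of the lower-level solution along with its position. Under the same assumptions on the objectives and the noise, it has sample complexity $\cO(\epsilon^{-7/4}/P+\epsilon^{-7/8})$ and uses
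\[
\cO\Big(\epsilon^{-7/8}+\tfrac1P\min\big\{n^{3/4}\epsilon^{-7/8},\ n^{1/2}\epsilon^{-1},\ \epsilon^{-7/4}\big\}\Big)
\]
rounds. No bound on lower-level heterogeneity is needed if $P=n$ or $n\le\epsilon^{-3/2}$. We also show that zero-respecting methods need $\Omega(\epsilon^{-7/4})$ samples in total, and $\Omega(\epsilon^{-7/8})$ rounds even with unlimited local computation. VelFBO meets both lower bounds at once when $P\ge n^{3/4}$.
\end{abstract}

\section{Introduction}
Meta-learning, hyperparameter tuning and representation learning all optimize one set of parameters through the solution of a second problem. When the data must stay with their owners, this leads to the federated bilevel problem
\begin{equation}\label{eq:problem}
\begin{aligned}
&\min_{x\in\R^{d_x}}\ \Phi(x)=F(x,y^*(x)), && F:=\textstyle\sum_{i=1}^np_if_i,\\
&\ \text{s.t.}\ \ y^*(x)=\operatorname*{arg\,min}_{y\in\R^{d_y}}G(x,y), && G:=\textstyle\sum_{i=1}^np_ig_i .
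\end{aligned}
\end{equation}
The weights $p_i\ge0$ sum to one, and client $i$ observes noisy derivatives of $f_i$ and $g_i$. Early methods \cite{fednest,aggitd,fedmbo} estimate $\nabla\Phi$ in communication sub-loops. Yang, Xiao and Ji \cite{simfbo} removed the sub-loops with SimFBO and its variant ShroFBO, and proved the bounds in Table~\ref{tab}. Three gaps remain.
\begin{itemize}
\item The assumptions of \cite{simfbo} make $\nabla^2\Phi$ Lipschitz. In single-level optimization this improves both the iteration and the sample complexity \cite{o2nc,double}, but the FBO bounds do not benefit from it.
\item The accelerated bilevel methods of \cite{rahgd,f2ba} use exact derivatives and solve inner problems accurately at every step. With one inner step per iteration, the usual tracking bound is proportional to the outer step length. For an accelerated method this length is $\epsilon^{3/8}$, which exceeds the target gradient norm $\epsilon^{1/2}$.
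\item Under partial participation, the variance of client sampling raises the round bound of SimFBO from $\epsilon^{-1}$ to $\epsilon^{-2}/P$.
\end{itemize}

\subsection{Our Contributions}
\noindent{\bf Acceleration without inner solves.} VelFBO updates all variables simultaneously from one aggregated estimate per iteration. The lower-level and linear-system (LS) variables carry a velocity. We show that their lag acts on the hypergradient, to leading order, as a symmetric matrix times the acceleration of $x$. Its effect on the objective therefore telescopes.

\smallskip\noindent{\bf Acceleration under client sampling.} We place control variates along the predicted trajectory. With them, $n^{3/4}$ clients per round give the same order of rounds as all $n$ clients.

\smallskip\noindent{\bf Improved complexity.} Theorem~\ref{th:main} improves the exponent of $\epsilon$ in each complexity bound of \cite[Theorems 1 and 2]{simfbo}, with no logarithmic factors. To our knowledge, it is the first stochastic FBO guarantee with $o(\epsilon^{-1})$ rounds, and the first with $o(\epsilon^{-2})$ samples when the noise is only assumed to have bounded variance. Theorem~\ref{th:nohet} drops the heterogeneity assumption.

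\smallskip\noindent{\bf Matching lower bounds.} Theorem~\ref{th:lower} shows that the exponents $7/4$ and $7/8$ are optimal among zero-respecting methods.

\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
Algorithm & Sample complexity & Rounds, $P=n$ & Rounds, general $P$\\
\midrule
FedNest \cite{fednest}, AggITD \cite{aggitd} & $\epsilon^{-2}$ & $\epsilon^{-2}$ & --\\
FedMBO \cite{fedmbo} & $\epsilon^{-2}/P$ & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
SimFBO, ShroFBO \cite{simfbo} & $\epsilon^{-2}/P$ & $\epsilon^{-1}$ & $\epsilon^{-2}/P$\\
FedBiOAcc$^\dagger$ \cite{fedbioacc} & $\epsilon^{-3/2}/n$ & $\epsilon^{-1}$ & --\\
\midrule
VelFBO (Theorem~\ref{th:main}) & $\epsilon^{-7/4}/P$ & $\epsilon^{-7/8}$ & $\epsilon^{-7/8}+W/P$\\
Lower bound (Theorem~\ref{th:lower}) & $\epsilon^{-7/4}/P$ & $\epsilon^{-7/8}$ & $\epsilon^{-7/8}$\\
\bottomrule
\end{tabular}
\caption{Orders of complexity for $\E\|\nabla\Phi\|^2\le\epsilon$, with $W=\min\{n^{3/4}\epsilon^{-7/8},n^{1/2}\epsilon^{-1},\epsilon^{-7/4}\}$. The sample column omits the additive cost of one sample per round. $^\dagger$Needs smooth sampled functions and evaluates one sample at two points, so the sample lower bound does not apply to it.}\label{tab}
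\end{table}

\section{VelFBO: A Velocity-tracking Framework}
\subsection{Preliminary: Federated Hypergradient Surrogate}
As in \cite{soba,simfbo}, an auxiliary vector $v$ estimates the LS solution $v^*(x)=[\nabla^2_{yy}G]^{-1}\nabla_yF$, evaluated at $(x,y^*(x))$. Write $z=(y,v)$, $z^*=(y^*,v^*)$ and $u=(x,z)$, and set
\[
H_i(u):=np_i\big(\nabla_xf_i-\nabla^2_{xy}g_i\,v,\ \ \nabla_yg_i,\ \ \nabla^2_{yy}g_i\,v-\nabla_yf_i\big),\qquad H:=\frac1n\sum_{i=1}^nH_i .
\]
A superscript $x$ denotes the first block of such a vector, and a superscript $z$ the other two. Then $H^z(x,z^*(x))=0$ and $H^x(x,z^*(x))=\nabla\Phi(x)$. With the constants of Section~\ref{sec:ass}, let
\[
r=L_f/\mu,\qquad \gamma=1/L_1,\qquad \chi=\mu/(8L_1).
\]
We have $\|v^*(x)\|\le r$. Let $\Pi$ be the projection of $z$ onto $\{\|v\|\le2r\}$.

\subsection{Local and Server-side Aggregations}
A \emph{control variate} $c$ consists of vectors $c_1,\dots,c_n$ and a server vector $\bar c$. Each $c_i$ is either stored by client $i$, or equals $H_i(u')$ for a given point $u'$. In the second case the client estimates it from fresh samples whenever it is needed.

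The aggregation $\Agg(u;c,b,B)$ has a cohort size $b\in\mathbb N\cup\{\infty\}$ and a sample budget $B$. The server draws $b'=\min\{n,\max\{b,P\}\}$ clients uniformly without replacement, and contacts them $P$ at a time. Each returns an estimate of $H_i(u)-c_i$, in which every term that must be estimated is a mean of $\lceil B/b'\rceil$ fresh samples. The output is $\bar c$ plus the mean of the replies.

\subsection{Server-side Updates with Velocities}
A \emph{run} has a scale $T\ge2$, which is a power of two. It performs $M=T^7$ iterations with speed limit $D=T^{-3}$. The iterations form $T^6$ \emph{episodes} $I_\ell=\{\ell T,\dots,\ell T+T-1\}$. They also form \emph{blocks} of length $m\ge2$, where $m$ divides $T$. Iteration $t$ lies in block $k=\lfloor t/m\rfloor$.

Let $\Delta_t$ and $s_t$ be the velocities of $x_t$ and $z_t$. Let $\omega_k=\frac1m\sum_{t=(k-1)m}^{km-1}\Delta_{t+1}$ be the mean velocity in the previous block, with $\omega_0=0$. Given an estimate $h_t$ of $H(u_t)$, the server sets
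\begin{align}
\Delta_{t+1}&=\mathcal P_D\big((1-\tfrac1m)\Delta_t+\tfrac1m\omega_k-\eta h_t^x\big), & x_{t+1}&=x_t+\tfrac32\Delta_{t+1}-\tfrac12\Delta_t,\label{eq:x}\\
z_{t+1}&=\Pi\big(z_t+s_t-\gamma h_t^z\big), & s_{t+1}&=(1-\chi)s_t+\chi(z_{t+1}-z_t),\label{eq:z}
\end{align}
where $\mathcal P_D$ projects onto the ball of radius $D$.

Learning a bounded displacement by online gradient steps is the online-to-nonconvex conversion of \cite{o2nc}, and extrapolation is used to accelerate it in \cite{double}. The pull towards $\omega_k$ applies the anchoring of \cite{katyusha,am} to velocities. Update \eqref{eq:z} is a form of the classical alpha--beta tracking filter.

\subsection{Control Variates against Client Sampling}\label{sec:cv}
We take $h_t=\Agg(u_t;c_t,b,T^7)$. The control variate is refreshed at the start of each block in one of three ways. Below, $\rho\ge1$ is an integer constant.

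\smallskip\noindent{\bf Option A: interpolation ($n\le T^4$).} Let $m$ be the least power of two that is at least $\max\{2,n^{1/4}\}$, and let $b=\rho m^3$. The predicted end point of block $k$ is $u_k^+=2u_{km}-u_{(k-1)m}$, where $u_{-m}:=u_0$. Every client computes estimates $c_i'$ of $H_i(u_{km})$ and $c_i''$ of $H_i(u_k^+)$, from $\lceil T^7/b\rceil$ samples each. It stores them and sends them to the server. During the block,
\[
c_{t,i}=(1-\lambda_t)c_i'+\lambda_tc_i'',\qquad \bar c_t=\frac1n\sum_ic_{t,i},\qquad \lambda_t=\frac{t-km}{m}.
\]

\noindent{\bf Option B: recursion ($n>T^4$).} Let $m=T$, $b=\rho T^3$ and $q=\lceil n^{1/4}/T\rceil$. Block $k$ uses the control variate $c^{(k)}$ with $c_i^{(k)}=H_i(u_{kT})$ and
\[
\bar c^{(k)}=\begin{cases}
\Agg(u_{kT};0,\infty,T^8) & \text{if } q^2\mid k\quad\text{(type 1)},\\
\Agg(u_{kT};c^{(k-q)},\rho q^3T^4,qT^8) & \text{if } q\mid k,\ q^2\nmid k\quad\text{(type 2)},\\
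\Agg(u_{kT};c^{(q\lfloor k/q\rfloor)},\rho q^2T^4,T^8) & \text{if } q\nmid k\quad\text{(type 3)}.
\end{cases}
\]
This nests SVRG-type steps \cite{svrg} inside SPIDER-type steps \cite{spider}, in the spirit of \cite{snvrg}. The nesting limits the accumulation of sample noise.

\smallskip\noindent{\bf Option C: no control variate.} Let $m=T$, $b=\rho T^7$ and $c_t=0$.

\begin{algorithm}[t]
\caption{VelFBO}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $x_0,y_0$, a power of two $T_0\ge2$, constants $\eta,\rho,C_0$
\FOR{$T=T_0,T_0/2,\dots,2$, with nine independent runs for each value}
\STATE Set $u_0=(x_0,y_0,0)$, $\Delta_0=0$, $s_0=0$
\FOR{$t=0,\dots,T^7-1$}
\STATE If $m\mid t$, refresh the control variate as in Section~\ref{sec:cv}
\STATE Compute $h_t=\Agg(u_t;c_t,b,T^7)$ and update by \eqref{eq:x} and \eqref{eq:z}
\ENDFOR
\STATE Draw an episode $\ell$ uniformly; let $\bar u_\ell=(\bar x_\ell,\bar z_\ell)$ and $\bar h_\ell$ be the means of $u_t$ and $h_t$ over $I_\ell$
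\STATE If $S_\ell:=\|\bar h_\ell\|+\frac1T\sum_{t\in I_\ell}\|u_t-\bar u_\ell\|^2\le C_0T^{-4}$, {\bf return} $\bar x_\ell$
\ENDFOR
\STATE {\bf return} $x_0$
\end{algorithmic}
\end{algorithm}

\smallskip
Algorithm~\ref{alg} gives the whole method. A single run already controls $\E\|\nabla\Phi\|$. The test and the shorter reruns upgrade this to a bound on $\E\|\nabla\Phi\|^2$ within a deterministic budget.

\section{Main Result}
\subsection{Assumptions and Definitions}\label{sec:ass}
\begin{definition}
An output $\hat x$ is \emph{$\epsilon$-accurate} if $\E\|\nabla\Phi(\hat x)\|^2\le\epsilon$. In a \emph{round}, the server exchanges $\cO(1)$ vectors with each of at most $P\le n$ clients. A \emph{sample} is one draw of a client's stochastic derivatives at one point. The \emph{sample complexity} is the sum, over rounds, of the largest number of samples drawn by a client in that round.
\end{definition}
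For a method with $\tau$ local steps per round, the sample complexity is $\tau$ times the number of rounds, as in \cite{simfbo}.

\begin{assumption}\label{a1}
Each $g_i(x,\cdot)$ is $\mu$-strongly convex, $\inf\Phi>-\infty$, and $p_i\le\beta/n$ for all $i$.
\end{assumption}
\begin{assumption}\label{a2}
Jointly in $(x,y)$, the function $f_i$ is $L_f$-Lipschitz, $\nabla f_i$ and $\nabla g_i$ are $L_1$-Lipschitz, $\nabla^2f_i$ and $\nabla^2g_i$ are $L_2$-Lipschitz, and $\nabla^3g_i$ is $L_3$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a3}
Each sample uses independent randomness and gives unbiased estimates of $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$, each with variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}\label{a4}
$\sum_ip_i\|\nabla_yg_i(x,y^*(x))\|^2\le\sigma_{gh}^2$ for all $x$.
\end{assumption}
These are the conditions of \cite{simfbo}, where the bound on $p_i$ is stated in the appendix and $\inf\Phi>-\infty$ is implicit. Assumption~\ref{a4} is the heterogeneity condition used in the proofs of \cite{simfbo}, required here only at $y=y^*(x)$. VelFBO uses $\nabla^2g_i$ only through products with a vector.

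The \emph{problem constants} are the constants above, together with upper bounds on $\Phi(x_0)-\inf\Phi$ and $\|y_0-y^*(x_0)\|$. The symbols $C$ and $\cO(\cdot)$ hide only problem constants, and never $n$, $P$, $T$, $\epsilon$ or the dimensions.

\subsection{Convergence and Complexity Analysis}
Consider one run. Let $\mathcal F_t$ be the history just before $h_t$ is sampled, including any refresh at time $t$. Put
\[
d_t=\Delta_{t+1}-\Delta_t,\qquad \nu_t=h_t-H(u_t),\qquad e_t=\E[\nu_t\mid\mathcal F_t].
\]
Let $J(x)$ be the Jacobian of $z^*$, and write $J_t=J(x_t)$ and $z_t^*=z^*(x_t)$. Let $\tilde z_{t+1}=z_t+s_t-\gamma h_t^z$ be the point before projection, with $\tilde z_0=z_0$. The tracking errors are
\[
a_t=z_t-z_t^*,\qquad \pi_t=\frac{s_t-J_t\Delta_t}{\chi}-a_t,\qquad R_t^2=|\tilde z_t-z_t^*|^2+|\pi_t|^2 .
\]
Here $|z|^2:=\|y\|^2+\vartheta^2\|v\|^2$ with $\vartheta=\mu/(2L_1+2rL_2)$. The analysis relates three sums:
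\[
\cE=\sum_{t<M}\E\Big[\|d_t\|^2+\tfrac1m\|\Delta_{t+1}-\omega_{\lfloor t/m\rfloor}\|^2\Big],\quad
\cR=\sum_{t\le M}\E R_t^2,\quad
\cN=\sum_{t<M}\E\big[\|\nu_t\|^2+T\|e_t\|^2\big].
\]
The next three propositions hold under Assumptions~\ref{a1}--\ref{a3}, with $C$ independent of $\eta$ and $\rho$. The first says that the tracking error is driven by the acceleration of $x$, and not by its speed.

\begin{proposition}[Tracking]\label{p:track}
$\cR\le C(1+\cE+\cN)$.
\end{proposition}

The second controls the noise from sampling clients and data.

\begin{proposition}[Aggregation]\label{p:noise}
With Option A or B, or with Option C under Assumption~\ref{a4}, we have $\cN\le C+\frac C\rho(\cE+\cR)$.
\end{proposition}

The third supplies a dissipation term $\cE/(4\eta)$, which absorbs both errors once $\eta$ is a small constant.

\begin{proposition}[Descent]\label{p:descent}
$\displaystyle T^{-2}\sum_{\ell<T^6}\E\|\bar h_\ell^x\|+\frac{\cE}{4\eta}\le\frac4\eta+C(1+\cE+\cR+\cN)$.
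\end{proposition}

Together they yield the main theorem.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{a1}--\ref{a4} hold and let $\epsilon\in(0,1]$. In a run of scale $T$, use Option A if $n\le T^4$, Option B if $T^4<n\le T^{12}$, and Option C otherwise. There are $\eta,\rho,C_0$, depending only on the problem constants, and $T_0=\Theta(\epsilon^{-1/8})$ such that the output of Algorithm~\ref{alg} is $\epsilon$-accurate. The algorithm always stops within
\[
\cO\big(\epsilon^{-7/8}+W/P\big)\ \text{rounds},\qquad W:=\min\big\{n^{3/4}\epsilon^{-7/8},\ n^{1/2}\epsilon^{-1},\ \epsilon^{-7/4}\big\},
\]
and its sample complexity is $\cO(\epsilon^{-7/4}/P+\epsilon^{-7/8})$.
\end{theorem}

The guarantee is for the original objective \eqref{eq:problem}. It is unaffected if faster clients average more samples than prescribed, provided these numbers are fixed before sampling, since this only lowers variances.

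A cohort larger than $P$ is spread over several rounds without repeating a client. Suppose instead that every round offers an independent uniform set of $P$ clients, as in \cite{simfbo}. Order each set at random and wait for the first $b'$ distinct clients. They form a uniform cohort, so the accuracy and the total number of samples are unchanged. One round suffices if $b'=P$. Otherwise the expected number of arrivals is at most $\sum_{j<b'}n/(n-j)\le b'(1+\log b')$, and $b'$ is at most polynomial in $1/\epsilon$. Hence the round bound holds in expectation with $W$ replaced by $W\log(2/\epsilon)$.

\begin{theorem}\label{th:nohet}
Let only Assumptions~\ref{a1}--\ref{a3} hold. Use Option A if $n\le T^4$ and Option B otherwise, and put
\[
W':=\min\{n^{3/4}\epsilon^{-7/8},\,n^{1/2}\epsilon^{-1}\}+n\log(2/\epsilon).
\]
With parameters chosen as in Theorem~\ref{th:main}, the output is $\epsilon$-accurate after $\cO(\epsilon^{-7/8}+W'/P)$ rounds, and the sample complexity is $\cO((\epsilon^{-7/4}+W')/P+\epsilon^{-7/8})$. No constant depends on $\sigma_{gh}$. If $P=n$ or $n\le\epsilon^{-3/2}$, these are the bounds of Theorem~\ref{th:main}.
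\end{theorem}

For the lower bounds we use the usual support restriction \cite{as,carmon,arjevani}. A method is \emph{zero-respecting} if a client's query $x$ is supported on coordinates that were nonzero in the $x$-part of an earlier oracle answer. That answer may be the client's own, or any client's from a previous round. The output must be supported on coordinates that were nonzero in some answer. SimFBO and VelFBO are zero-respecting when $x_0=0$.

\begin{theorem}\label{th:lower}
Let $n\ge2$ and let $\epsilon$ be small enough. For each claim below there is an instance that satisfies Assumptions~\ref{a1}--\ref{a4} with absolute problem constants, on which every zero-respecting method with an $\epsilon$-accurate output needs a budget of
\begin{enumerate}
\item[(i)] $\Omega(\epsilon^{-7/4})$ samples in total, and hence sample complexity $\Omega(\epsilon^{-7/4}/P)$;
\item[(ii)] $\Omega(\epsilon^{-7/8})$ rounds, even with $P=n$, no noise and unlimited local queries.
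\end{enumerate}
\end{theorem}

Since $W\le\epsilon^{-7/4}$, capping $P$ at $\lceil\epsilon^{-7/8}\rceil$ keeps the round bound of Theorem~\ref{th:main} and makes the total number of samples $\cO(\epsilon^{-7/4})$. So VelFBO matches (i) for every $P$, and matches (i) and (ii) together when $P\ge\min\{n^{3/4},\epsilon^{-7/8}\}$.

\section{Related Work}
All rates below are written for the criterion $\|\nabla\Phi\|^2\le\epsilon$.

\smallskip\noindent{\bf Bilevel optimization.} Simultaneous updates of $(x,y,v)$ are analyzed in \cite{soba}, and the rate $n^{1/2}\epsilon^{-1}$ for noiseless finite sums is in \cite{srba}. With exact derivatives on one machine, \cite{rahgd,f2ba} obtain $\widetilde\cO(\epsilon^{-7/8})$ using inner solves. Run with all clients and no noise, these methods would need that many rounds, and they are the closest predecessors of our round bound. The lower bounds of order $\epsilon^{-2}$ and above in \cite{f2sap,pan} concern gradient-only oracles with extra smoothness in $y$, so they do not conflict with Theorem~\ref{th:main}.

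\smallskip\noindent{\bf Optimization with a Lipschitz Hessian.} Our exponents have single-level precedents. The rate $\epsilon^{-7/4}$ is attained in \cite{o2nc}, among others, and $\epsilon^{-7/8}+\sigma^2\epsilon^{-7/4}$ in \cite{double}. The terms $n^{3/4}\epsilon^{-7/8}$ and $n^{1/2}\epsilon^{-1}$ occur for noiseless finite sums in \cite{agarwal} and \cite{spider}; see also \cite{qzhou}. Theorem~\ref{th:lower}(i) is a rescaling of the construction in \cite{arjevani}, and we claim no novelty for it. The query lower bound $\Omega(\epsilon^{-7/8})$ is due to \cite{dzhou}, and to \cite{zhang} for randomized methods. For Theorem~\ref{th:lower}(ii) we borrow their chain of blocks, with the gated positive forcing of \cite{zhang}. We split it between clients as in \cite{as} and make each part globally Lipschitz.

\smallskip\noindent{\bf Federated (bilevel) learning.} Stored client control variates are familiar from SCAFFOLD \cite{scaffold}. FedBiOAcc \cite{fedbioacc} uses fewer samples than VelFBO under a stronger oracle, and its round bound is $\cO(\epsilon^{-1})$. Later FBO work avoids second-order derivatives \cite{memfbo} or lower-level strong convexity \cite{smoothed}. Several FBO analyses assume less smoothness than \cite{simfbo}, and our results do not cover those settings.

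\section{Conclusion}
Under the assumptions of SimFBO, federated bilevel problems can be solved with $\cO(\epsilon^{-7/4})$ samples and, given $n^{3/4}$ clients per round, $\cO(\epsilon^{-7/8})$ rounds. Both orders are optimal for zero-respecting methods. We have not shown that the term $W/P$ is necessary for smaller $P$, and we have not optimized the dependence on the condition number. The study is theoretical, and the practical performance of VelFBO remains to be tested.

\newpage
\appendix
\noindent{\LARGE\bf Supplementary material}

\section{Notations}
For vectors, $\cO(\alpha)$ denotes a vector of norm at most $C\alpha$. The norms $|\cdot|$ and $\|\cdot\|$ are equivalent up to problem constants. A map is \emph{regular} if its Jacobian is bounded by $C$ and is $C$-Lipschitz. Put $H_i^*(x)=H_i(x,z^*(x))$.

All points at which clients draw samples lie in the convex set $U=\{u:\|v\|\le6r\}$. Sums over $t$ run over $0\le t<M$ unless stated otherwise. We use repeatedly that $\|\Delta_t\|,\|\omega_k\|\le D\le1$, that
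\begin{equation}\label{eq:step}
x_{t+1}-x_t=\Delta_{t+1}+\tfrac12d_t=\Delta_t+\tfrac32d_t,\qquad\|x_{t+1}-x_t\|\le2D,
\end{equation}
and that $MD^2=T$, $MD^3\le1$ and $(mD)^2\le(TD)^2=T^{-4}$.

The maps $H_i$ are Lipschitz on $U$ and the samples have bounded variance (Lemma~\ref{l:reg}). By induction all iterates are square integrable, so $\cE$, $\cR$ and $\cN$ are finite.

\section{Proofs of Preliminary Lemmas}
\begin{lemma}[Regularity]\label{l:reg}
Each $H_i$ is regular on $U$, and its one-sample estimate there is unbiased with variance at most $C$. The maps $z^*$, $H_i^*$ and $\nabla\Phi$ are regular, and $\|\nabla\Phi\|\le L_f+rL_1$.
\end{lemma}
\begin{proof}
By Assumption~\ref{a2}, $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$ are regular, and $\nabla^2g_i$ is bounded. Since $v$ is bounded on $U$ and $np_i\le\beta$, the map $H_i$ is regular. The claim on samples follows from Assumption~\ref{a3}.

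The Jacobian $\partial_zH^z$ is block triangular. Both diagonal blocks equal $\nabla^2_{yy}G\succeq\mu I$, and the off-diagonal block is bounded. So its inverse is bounded on $U$. The implicit function theorem gives $J=-(\partial_zH^z)^{-1}\partial_xH^z$ at $(x,z^*(x))$. Thus $J$ is bounded, $z^*$ is Lipschitz, and then $J$ is Lipschitz by the same formula. Compositions of regular maps are regular, and $\nabla\Phi(x)=H^x(x,z^*(x))$. This gives the remaining claims.
\end{proof}

\begin{lemma}[Contraction]\label{l:con}
For $(x,z)\in U$,
\[
|z-\gamma H^z(x,z)-z^*(x)|\le(1-4\chi)|z-z^*(x)|,\qquad \|\nabla\Phi(x)\|\le C\|H(x,z)\|.
\]
For every $z$, we have $|\Pi z-z^*(x)|\le|z-z^*(x)|$ and $\|\Pi z-z\|\le C|z-z^*(x)|^2$.
\end{lemma}
\begin{proof}
We have $0\preceq I-\gamma\nabla^2_{yy}G\preceq(1-\gamma\mu)I$. So the $y$-block of $z-\gamma H^z-z^*$ has norm at most $(1-\gamma\mu)\|y-y^*\|$. Its $v$-block is
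\[
(I-\gamma\nabla^2_{yy}G(x,y))(v-v^*)-\gamma\big(\nabla^2_{yy}G(x,y)v^*-\nabla_yF(x,y)\big).
\]
The last bracket vanishes at $y=y^*$, so its norm is at most $(L_1+rL_2)\|y-y^*\|$. The triangle inequality for $|\cdot|$ gives the factor $1-\gamma\mu+\vartheta\gamma(L_1+rL_2)=1-4\chi$.

It follows that $4\chi|z-z^*|\le\gamma|H^z|$. Hence $\|\nabla\Phi(x)\|\le\|H^x\|+C|z-z^*|\le C\|H\|$.

The projection changes only $v$ and fixes $v^*$, so it does not increase the distance to $z^*$. Finally, $\|\Pi z-z\|=(\|v\|-2r)_+\le(\|v-v^*\|-r)_+\le\|v-v^*\|^2/(4r)$.
\end{proof}

\begin{lemma}[Symmetric correction]\label{l:sym}
There is a bounded Lipschitz matrix function $K(x)$ such that $K(x)J(x)$ is symmetric and, on $U$,
\[
H^x(x,z)=\nabla\Phi(x)+K(x)H^z(x,z)+\cO(|z-z^*(x)|^2).
\]
\end{lemma}
\begin{proof}
Let $\cL(x,y,v)=F(x,y)-\langle v,\nabla_yG(x,y)\rangle$, and let $\Sigma$ be the symmetric matrix that swaps the two blocks of $z$. Then $\nabla_x\cL=H^x$ and $\nabla_z\cL=-\Sigma H^z$. Differentiating $\nabla_z\cL(x,z^*(x))=0$ and transposing gives $\nabla^2_{xz}\cL+J^\top\nabla^2_{zz}\cL=0$ at $(x,z^*(x))$.

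Put $K=J^\top\Sigma$. For fixed $x$, the regular map $z\mapsto H^x-KH^z=\nabla_x\cL+J^\top\nabla_z\cL$ has value $\nabla\Phi(x)$ and Jacobian zero at $z^*(x)$. Taylor's theorem gives the expansion, and $KJ=J^\top\Sigma J$ is symmetric.
\end{proof}

\begin{lemma}[Summation by parts]\label{l:parts}
Let $A_0,\dots,A_M$ be symmetric, with $\|A_t\|\le C$ and $\|A_{t+1}-A_t\|\le CD$. Then $\big|\sum_t\langle A_t\Delta_t,d_t\rangle\big|\le C\big(1+\sum_t\|d_t\|^2\big)$.
\end{lemma}
\begin{proof}
By symmetry,
\[
2\langle A_t\Delta_t,d_t\rangle=\langle A_{t+1}\Delta_{t+1},\Delta_{t+1}\rangle-\langle A_t\Delta_t,\Delta_t\rangle-\langle A_td_t,d_t\rangle+\cO(D^3).
\]
Sum over $t$ and use $MD^3\le1$.
\end{proof}

\begin{lemma}[One aggregation]\label{l:agg}
Given its inputs, $\Agg(u;c,b,B)$ has mean $H(u)+\bar c-\frac1n\sum_ic_i$ and variance at most
\[
\frac1{bn}\sum_i\|H_i(u)-c_i\|^2+\frac CB .
\]
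It takes at most $1+\min\{b,n\}/P$ rounds, and adds $\cO(1+(B+\min\{b,n\})/P)$ to the sample complexity.
\end{lemma}
\begin{proof}
Given the cohort, the sample errors are independent and centered. They contribute variance at most $C/(b'\lceil B/b'\rceil)\le C/B$. The mean of the vectors $X_i=H_i(u)-c_i$ over a uniform cohort is unbiased. Its variance is zero if $b'=n$. Otherwise $b'\ge b$, and the variance is at most $\frac1{b'n}\sum_i\|X_i\|^2$. There are $\lceil b'/P\rceil\le2b'/P$ rounds, and a client draws at most $2\lceil B/b'\rceil$ samples in each.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
\subsection{Tracking of the Inner and LS Solutions}
\begin{proof}[Proof of Proposition~\ref{p:track}]
Let $\iota_t=\|d_t\|+D^2$. By \eqref{eq:step} and the regularity of $z^*$,
\[
z^*_{t+1}-z^*_t=J_t\Delta_t+\cO(\iota_t),\qquad J_{t+1}\Delta_{t+1}=J_t\Delta_t+\cO(\iota_t).
\]
By the definition of $\pi_t$,
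\begin{equation}\label{eq:s}
s_t=J_t\Delta_t+\chi(a_t+\pi_t).
\end{equation}
Substituting into \eqref{eq:z} gives
\begin{align*}
\tilde z_{t+1}-z^*_{t+1}&=\big(z_t-\gamma H^z(u_t)-z^*_t\big)+\chi(a_t+\pi_t)+\cO(\iota_t+\|\nu_t\|),\\
\chi\pi_{t+1}&=(1-\chi)s_t+\chi(z^*_{t+1}-z^*_t)-\chi a_t-J_{t+1}\Delta_{t+1}\\
&=\chi\big((1-\chi)\pi_t-\chi a_t\big)+\cO(\iota_t).
\end{align*}
By Lemma~\ref{l:con}, we have entrywise
\[
\begin{pmatrix}|\tilde z_{t+1}-z^*_{t+1}|\\ |\pi_{t+1}|\end{pmatrix}
\le\begin{pmatrix}1-3\chi&\chi\\ \chi&1-\chi\end{pmatrix}
\begin{pmatrix}|a_t|\\ |\pi_t|\end{pmatrix}+C(\iota_t+\|\nu_t\|)\begin{pmatrix}1\\1\end{pmatrix}.
\]
The matrix is symmetric, and its eigenvalues $1-(2\pm\sqrt2)\chi$ lie in $(0,1-\chi/2)$ because $\chi\le1/8$. Also $|a_t|\le|\tilde z_t-z_t^*|$. Hence $R_{t+1}\le(1-\chi/2)R_t+C(\iota_t+\|\nu_t\|)$. By Young's inequality,
\[
R_{t+1}^2\le(1-\chi/2)R_t^2+C\big(\|d_t\|^2+D^4+\|\nu_t\|^2\big).
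\]
Since $R_0^2=2|a_0|^2\le C$ and $MD^4\le1$, summing and taking expectations proves the claim.
\end{proof}

We record one more consequence of \eqref{eq:z}. We have $z_{t+1}-z_t-s_t=(s_{t+1}-s_t)/\chi$, and $z_{t+1}-\tilde z_{t+1}=\cO(R_{t+1}^2)$ by Lemma~\ref{l:con}. Therefore
\begin{equation}\label{eq:hz}
h_t^z=-\frac{s_{t+1}-s_t}{\gamma\chi}+\cO(R_{t+1}^2).
\end{equation}

\subsection{Bounds of Aggregated Estimations}
\begin{proof}[Proof of Proposition~\ref{p:noise}]
{\bf Option A.} Here $\bar c_t$ is the exact mean of the stored vectors, so $e_t=0$. Let
\[
E_k=\sum_{t=km}^{km+m-1}\Big(\|d_t\|^2+\tfrac1m\|\Delta_{t+1}-\omega_k\|^2\Big),
\]
so that $\cE=\sum_k\E E_k$. Put $E_{-1}=0$, $\Delta_{-m}=0$ and $R_{-m}=R_0$.

Fix $t$ in block $k$. Write $x=x_{km}$, $x'=x_{(k-1)m}$, $x^+=2x-x'$ and $\lambda=\lambda_t$. The predicted position is $\hat x=(1-\lambda)x+\lambda x^+$. By \eqref{eq:step}, $x-x'=m\omega_k+\frac12(\Delta_{km}-\Delta_{(k-1)m})$, and so
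\[
x_t-\hat x=\sum_{j=km}^{t-1}(\Delta_{j+1}-\omega_k)+\frac12(\Delta_t-\Delta_{km})-\frac\lambda2(\Delta_{km}-\Delta_{(k-1)m}).
\]
By Cauchy--Schwarz, $\|x_t-\hat x\|^2\le Cm^2(E_k+E_{k-1})$.

Since $\|x-x'\|^2\le4T^{-4}$, regularity gives
\[
z^*(x^+)=2z^*(x)-z^*(x')+\cO(T^{-4}),\qquad H_i^*(\hat x)=(1-\lambda)H_i^*(x)+\lambda H_i^*(x^+)+\cO(T^{-4}).
\]
The first relation implies $H_i(u_k^+)=H_i^*(x^+)+\cO(R_{km}+R_{(k-1)m}+T^{-4})$. We also have $H_i(u_{km})=H_i^*(x)+\cO(R_{km})$ and $H_i(u_t)=H_i^*(\hat x)+\cO(R_t+\|x_t-\hat x\|)$. The stored estimates have mean squared error at most $Cb/T^7$. Lemma~\ref{l:agg} and the triangle inequality now give
\[
\E\|\nu_t\|^2\le\frac C{\rho m^3}\E\Big[m^2(E_k+E_{k-1})+R_t^2+R_{km}^2+R_{(k-1)m}^2\Big]+CT^{-7}.
\]
Each block has $m$ iterations, so summing over $t$ yields $\cN\le C+\frac C\rho(\cE+\cR)$.

\smallskip\noindent{\bf Option B.} Throughout block $k$ we have $e_t=e^{(k)}:=\bar c^{(k)}-H(u_{kT})$ and $\|u_t-u_{kT}\|^2\le C(T^{-4}+R_t^2+R_{kT}^2)$. By Lemma~\ref{l:agg},
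\begin{equation}\label{eq:B}
\sum_t\E\|\nu_t-e_t\|^2\le\frac{C}{\rho T^3}\big(MT^{-4}+T\cR\big)+CMT^{-7}\le C+\frac C\rho\cR .
\end{equation}

It remains to bound $\sum_{k<T^6}\E\|e^{(k)}\|^2$. Let $\delta_j=\E\|u_{jT}-u_{(j-1)T}\|^2$ and $\delta=\sum_{1\le j<T^6}\delta_j$. Then $\delta\le C(T^2+\cR)$. By Lemma~\ref{l:agg}, $e^{(k)}$ equals the error of the control variate used at refresh $k$ (zero for type 1) plus a conditionally centered term. These terms are orthogonal in $L^2$. So $\E\|e^{(k)}\|^2$ is the sum of their variances along the chain of refreshes leading to $k$. We total the contributions by type.
\begin{itemize}
\item Each chain contains one refresh of type 1, of variance at most $CT^{-8}$. These contribute at most $CT^{-2}$.
\item A refresh $k$ of type 2 has variance at most
\[
\frac{Cq}{\rho q^3T^4}\sum_{j=k-q+1}^k\delta_j+\frac C{qT^8}.
\]
It lies in at most $q^2$ chains. There are at most $T^6/q$ such refreshes, and their ranges of $j$ are disjoint. They contribute at most $C\delta/(\rho T^4)+CT^{-2}$.
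\item A refresh $k$ of type 3 has variance at most
\[
\frac{Cq}{\rho q^2T^4}\sum_{j=q\lfloor k/q\rfloor+1}^k\delta_j+\frac C{T^8}.
\]
It lies only in its own chain, and each $\delta_j$ occurs for at most $q$ values of $k$. These also contribute at most $C\delta/(\rho T^4)+CT^{-2}$.
\end{itemize}
Hence
\[
(1+T)\sum_t\E\|e_t\|^2\le2T^2\sum_k\E\|e^{(k)}\|^2\le C+\frac C\rho\cR .
\]
Adding \eqref{eq:B} gives the claim, since $\E\|\nu_t\|^2=\E\|\nu_t-e_t\|^2+\E\|e_t\|^2$.

\smallskip\noindent{\bf Option C.} Again $e_t=0$. The first and third blocks of $H_i^*$ are bounded. By Assumption~\ref{a4}, the squared norm of the second block has mean at most $\beta\sigma_{gh}^2$ over $i$. So $\frac1n\sum_i\|H_i(u_t)\|^2\le C(1+R_t^2)$. Lemma~\ref{l:agg} gives $\E\|\nu_t\|^2\le CT^{-7}(1+\E R_t^2/\rho)$, and we sum over $t$.
\end{proof}

\subsection{Descent in the Objective Function}
\begin{proof}[Proof of Proposition~\ref{p:descent}]
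{\bf Step 1: true gradients.} Let $\tilde x_t=x_t-\Delta_t/2$. Then $\tilde x_0=x_0$ and $\tilde x_{t+1}=x_t+\Delta_{t+1}-\Delta_t/2$. Expanding $\Phi$ to second order at $x_t$ gives
\[
\Phi(\tilde x_{t+1})-\Phi(\tilde x_t)=\langle\nabla\Phi(x_t),\Delta_{t+1}\rangle+\tfrac12\langle\nabla^2\Phi(x_t)(\Delta_t+d_t),d_t\rangle+\cO(D^3).
\]
Sum over $t$, apply Lemma~\ref{l:parts} with $A_t=\nabla^2\Phi(x_t)$, and use $\Phi(\tilde x_M)\ge\inf\Phi$. We obtain
\begin{equation}\label{eq:true}
-\sum_t\E\langle\nabla\Phi(x_t),\Delta_{t+1}\rangle\le C(1+\cE).
\end{equation}

\noindent{\bf Step 2: estimated gradients.} Let $K_t=K(x_t)$ and $\xi_t=\nu_t^x-K_t\nu_t^z$. By Lemma~\ref{l:sym} and \eqref{eq:hz},
\begin{equation}\label{eq:hx}
h_t^x-\nabla\Phi(x_t)=-\frac{K_t(s_{t+1}-s_t)}{\gamma\chi}+\xi_t+\cO(R_t^2+R_{t+1}^2).
\end{equation}
We pair each term on the right with $\Delta_{t+1}$, sum over $t$ and take expectations. The remainder contributes $\cO(\cR)$.

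For the first term, \eqref{eq:s} gives $s_t=J_t\Delta_t+\cO(R_t)$, and in particular $\|s_t\|\le C(D+R_t)$. Since $\|K_{t+1}-K_t\|\le CD$,
\begin{align*}
\langle K_t(s_{t+1}-s_t),\Delta_{t+1}\rangle={}&\langle K_{t+1}s_{t+1},\Delta_{t+1}\rangle-\langle K_ts_t,\Delta_t\rangle-\langle K_tJ_t\Delta_t,d_t\rangle\\
&+\cO\big(R_t\|d_t\|+D^3+D^2R_{t+1}\big).
\end{align*}
The first two terms telescope to $\cO(D^2+DR_M)$. Lemma~\ref{l:parts} applies to the third, because $K_tJ_t$ is symmetric. By Young's inequality the total is $\cO(1+\cE+\cR)$.

For the noise term, write $\Delta_{t+1}=\Delta_t+d_t$. Both $K_t$ and $\Delta_t$ are $\mathcal F_t$-measurable, so
\[
|\E\langle\xi_t,\Delta_{t+1}\rangle|\le C\,\E\big[D\|e_t\|+\|\nu_t\|\|d_t\|\big]\le C\,\E\big[D^2/T+T\|e_t\|^2+\|\nu_t\|^2+\|d_t\|^2\big].
\]
As $MD^2=T$, the sum is $\cO(1+\cE+\cN)$. Combining these bounds with \eqref{eq:true} and \eqref{eq:hx},
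\begin{equation}\label{eq:est}
-\sum_t\E\langle h_t^x,\Delta_{t+1}\rangle\le C(1+\cE+\cR+\cN).
\end{equation}

\noindent{\bf Step 3: regret.} For every $w$ with $\|w\|\le D$, the optimality condition of the projection in \eqref{eq:x} gives
\begin{align*}
2\eta\langle h_t^x,\Delta_{t+1}-w\rangle\le{}&(1-\tfrac1m)\big(\|\Delta_t-w\|^2-\|\Delta_{t+1}-w\|^2-\|d_t\|^2\big)\\
&+\tfrac1m\big(\|\omega_k-w\|^2-\|\Delta_{t+1}-w\|^2-\|\Delta_{t+1}-\omega_k\|^2\big).
\end{align*}
Sum over an episode $I_\ell$, which is a union of blocks. In the first line, the terms containing $w$ telescope to at most $4D^2$. In the second line, by Jensen's inequality, they sum over block $k$ to at most $\|\omega_k-w\|^2-\|\omega_{k+1}-w\|^2$. This also telescopes to at most $4D^2$.

The inequality holds pathwise, so we may take $w=-D\bar h^x_\ell/\|\bar h^x_\ell\|$, or $w=0$ if $\bar h_\ell^x=0$. Sum over the $T^6$ episodes and use $1-1/m\ge1/2$ and $D^2T^6=1$:
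\[
2\eta\sum_t\E\langle h_t^x,\Delta_{t+1}\rangle+2\eta DT\sum_\ell\E\|\bar h^x_\ell\|\le8-\tfrac12\cE .
\]
Divide by $2\eta$, and use $DT=T^{-2}$ and \eqref{eq:est}.
\end{proof}

\subsection{Guarantee for One Run}
By Propositions~\ref{p:track} and~\ref{p:noise}, $\cR\le C(1+\cE)+\frac C\rho\cR$. Fix $\rho$ so large that the last coefficient is at most $1/2$. Then $\cR+\cN\le C(1+\cE)$, with $C$ independent of $\eta$. The right side of Proposition~\ref{p:descent} is therefore at most $4/\eta+C'(1+\cE)$ for a constant $C'$ independent of $\eta$. Fix $\eta=1/(8C')$. From now on $C$ may depend on these two choices, and we have
\begin{equation}\label{eq:all}
\cE+\cR+\cN\le C,\qquad T^{-6}\sum_\ell\E\|\bar h^x_\ell\|\le CT^{-4}.
\end{equation}

\begin{lemma}\label{l:run}
There is a constant $C_0$ such that a run of any scale $T$ passes its test with probability at least $1/2$, and $\E\big[\|\nabla\Phi(\bar x_\ell)\|^2\,\mathbf 1\{\text{pass}\}\big]\le CT^{-8}$.
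\end{lemma}
\begin{proof}
Sum \eqref{eq:hz} over $I_\ell$, and use $\|s_t\|\le C(D+R_t)\le C(D+R_t^2/D)$. This gives
\[
\|\bar h^z_\ell\|\le\frac CT\Big(D+\frac{R_{\ell T}^2+R_{(\ell+1)T}^2}{D}+\sum_{t\in I_\ell}R_{t+1}^2\Big).
\]
The mean minimizes the sum of squared distances, so
\[
\frac1T\sum_{t\in I_\ell}\|u_t-\bar u_\ell\|^2\le\frac1T\sum_{t\in I_\ell}\|u_t-(x_{\ell T},z^*_{\ell T})\|^2\le CT^{-4}+\frac CT\sum_{t\in I_\ell}R_t^2 .
\]
Averaged over the $T^6$ episodes, both right sides have expectation at most $CT^{-4}(1+\cR)$. With \eqref{eq:all}, we get $\E S_\ell\le\frac12C_0T^{-4}$ for a suitable $C_0$, where $\ell$ is uniform. Markov's inequality gives the first claim.

Expand $H$ at $\bar u_\ell\in U$. The linear terms cancel on averaging over $I_\ell$, so
\[
H(\bar u_\ell)=\bar h_\ell-\bar\nu_\ell+\cO\Big(\frac1T\sum_{t\in I_\ell}\|u_t-\bar u_\ell\|^2\Big),\qquad\bar\nu_\ell:=\frac1T\sum_{t\in I_\ell}\nu_t .
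\]
By Lemma~\ref{l:con}, $\|\nabla\Phi(\bar x_\ell)\|\le C(S_\ell+\|\bar\nu_\ell\|)$. The vectors $\nu_t-e_t$ are martingale differences, so for each fixed $\ell$,
\[
\E\|\bar\nu_\ell\|^2\le\frac2{T^2}\sum_{t\in I_\ell}\E\big[\|\nu_t\|^2+T\|e_t\|^2\big].
\]
The average over $\ell$ is at most $2T^{-8}\cN\le CT^{-8}$. Since $S_\ell\le C_0T^{-4}$ when the test is passed, the second claim follows.
\end{proof}

\subsection{Accuracy and Complexity}
\begin{proof}[Proof of Theorem~\ref{th:main}]
{\bf Accuracy.} The runs are independent. By Lemma~\ref{l:run}, the scale $T_0/2^j$ is reached with probability at most $2^{-9j}$, and all runs fail with probability at most $T_0^{-9}$. Hence the output $\hat x$ satisfies
\[
\E\|\nabla\Phi(\hat x)\|^2\le\sum_{j\ge0}9\cdot2^{-9j}\,C\,(T_0/2^j)^{-8}+T_0^{-9}\|\nabla\Phi(x_0)\|^2\le CT_0^{-8}.
\]
Let $T_0\ge2$ be the least power of two for which this is at most $\epsilon$.

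\smallskip\noindent{\bf Cost of a run.} We claim that a run takes $\cO(T^7+w/P)$ rounds and has sample complexity $\cO(T^7+(T^{14}+w)/P)$, where
\begin{equation}\label{eq:cost}
w=n^{3/4}T^7\ \ \text{(Option A)},\qquad w=n+n^{1/2}T^8\ \ \text{(Option B)},\qquad w=T^{14}\ \ \text{(Option C)}.
\end{equation}
The $T^7$ main aggregations have total sample budget $T^{14}$. Their cohort sizes sum to $bT^7$, which is $\cO(w)$ in each option. By Lemma~\ref{l:agg} they obey the claim. It remains to count the refreshes.

In Option A there are $T^7/m$ refreshes. Each takes at most $2n/P$ rounds, with $2\lceil T^7/b\rceil$ samples per client. The claim follows from $n/m\le n^{3/4}$ and $n\le mb$.

In Option B there are $T^6$ refreshes. At most $1+T^6/q^2$ have type 1 and at most $T^6/q$ have type 2. Their sample budgets sum to $\cO(T^{14})$. Since $n\le q^4T^4$ and $q^2\le4n^{1/2}T^{-2}$, their cohort sizes, capped at $n$, sum to at most
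\[
n(1+T^6/q^2)+2\rho q^2T^{10}=\cO(n+n^{1/2}T^8).
\]
Lemma~\ref{l:agg} again gives the claim.

\smallskip\noindent{\bf Total cost.} With the choice of options in the theorem, \eqref{eq:cost} gives
\[
w=\cO\big(\min\{n^{3/4}T^7,\ n^{1/2}T^8,\ T^{14}\}\big).
\]
Indeed, the three terms are the smallest for $n\le T^4$, for $T^4\le n\le T^{12}$ and for $n\ge T^{12}$, respectively, and $n\le n^{1/2}T^8$ in the middle range. Halving $T$ divides every cost bound by at least $2^7$. So the total over all runs is at most a constant times the bound for $T=T_0=\Theta(\epsilon^{-1/8})$.
\end{proof}

\section{Proof of Theorem~\ref{th:nohet}}
\begin{proof}
Assumption~\ref{a4} was used only for Option C, so the accuracy argument is unchanged. By \eqref{eq:cost}, every run now has $w\le n+\min\{n^{3/4}T^7,n^{1/2}T^8\}$. The second term sums geometrically over the scales. The first is paid in at most $9\log_2T_0$ runs. This gives the bounds with $W'$.

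If $P=n$, then $W'/P=\cO(\epsilon^{-7/8})$. If $n\le\epsilon^{-3/2}$, then $n^{1/2}\epsilon^{-1}\le\epsilon^{-7/4}$ and $n\le\min\{n^{3/4}\epsilon^{-3/8},n^{1/2}\epsilon^{-3/4}\}$, so $W'=\cO(W)$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}
The auxiliary notation in this section is independent of that above. In both parts, $g_i(x,y)=\frac12\|y\|^2$ is noiseless and $f_i$ depends only on $x$. The conditions on $g_i$ are then immediate, and $\Phi=\sum_ip_if_i$.

\subsection{Samples}
\begin{proof}[Proof of (i)]
We use the following facts from \cite[Lemmas 1--3]{arjevani} and \cite[Lemma 3]{carmon}. For every $N\in\mathbb N$ and $p\in(0,1]$ there are a smooth $F_N:\R^N\to\R$ and an unbiased gradient estimator of variance at most $23^2/p$, with these properties.
\begin{itemize}
\item $F_N(0)-\inf F_N\le12N$ and $\|\nabla F_N\|_\infty\le23$. The gradient and the Hessian are Lipschitz with absolute constants.
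\item $\|\nabla F_N(w)\|>1$ whenever $w_N=0$.
\item With probability at least $1/2$, the first $(N-\log2)/(2p)$ queries of a sequential zero-respecting algorithm all have last coordinate zero.
\end{itemize}
Set $\lambda=(4\epsilon)^{1/4}$, $N=\lfloor\lambda^{-3}\rfloor$ and $p=\lambda^4$. Give every client the weight $1/n$, the function $f_i(x)=\lambda^3F_N(x/\lambda)$ and the rescaled estimator. The initial gap is at most $12$, the variance is at most $23^2$, and $\|\nabla f_i\|\le23\lambda^2\sqrt N\le23$. The gradient and Hessian of $f_i$ are Lipschitz with absolute constants.

List the queries round by round, and client by client within a round. Append the output as a last query. This is a sequential zero-respecting algorithm. If the list has at most $(N-\log2)/(2p)=\Theta(\epsilon^{-7/4})$ entries, then $\E\|\nabla\Phi(\hat x)\|^2\ge\lambda^4/2>\epsilon$.
\end{proof}

\subsection{Rounds}
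\begin{proof}[Proof of (ii)]
Let $\theta=1/48$ and define $\lambda$ by $\theta^2\lambda^4=\epsilon$. Put $m=\lfloor\lambda^{-1/2}\rfloor$ and $N=\lfloor c\lambda^{-3}\rfloor$, where $c\in(0,1]$ is a small absolute constant.

\smallskip\noindent{\bf One block.} Consider the path on $\{1,\dots,3m\}$. Let $L^{(1)}$ and $L^{(2)}$ be the Laplacians of its edges $\{l,l+1\}$ with $l$ odd and with $l$ even. Put $A^{(j)}=\frac12I+18m^2L^{(j)}$ and $A=A^{(1)}+A^{(2)}\succeq I$. Let $b$ and $a$ be the indicator vectors of the first $m$ and of the last $m$ vertices, each divided by $\sqrt m$.

Any column $\phi$ of $A^{-1}$ is nonnegative, since $\phi_l\ge(A\phi)_l\ge0$ at a minimal entry. Its entries sum to one. Summing the first $l$ coordinates of $A\phi$ shows that $|\phi_l-\phi_{l+1}|\le1/(18m^2)$. So every entry is at least $\frac1{3m}-\frac{3m}{18m^2}=\frac1{6m}$, and
\begin{equation}\label{eq:green}
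a^\top A^{-1}b\ge\tfrac16,\qquad a^\top A^{-1}a\ge\tfrac16 .
\end{equation}

\noindent{\bf The instance.} Let $\Lambda$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\theta/2]$ and to $1$ on $[\theta,\infty)$. Let $\varphi=2+\arctan$. For $w=(w_1,\dots,w_N)\in(\R^{3m})^N$, define
\[
\Gamma(w)=\varphi(b^\top w_1)+\sum_{s=2}^N\Lambda(a^\top w_{s-1})\,\varphi(b^\top w_s).
\]
The summands depend on disjoint sets of orthonormal coordinates. So $0\le\Gamma\le4N$, $\|\nabla\Gamma\|\le C\sqrt N$, and the second and third derivatives of $\Gamma$ are bounded by an absolute constant.

Fix a smooth $\psi$ on $[0,\infty)$ with $\psi(Q)=Q$ on $[0,1]$ and $\psi'(Q)\ge Q^{-1/2}$ for $Q\ge1$, with equality for $Q\ge2$. For $j=1,2$, set
\[
Q_j(x)=\frac\lambda2\sum_{s=1}^Nx_s^\top A^{(j)}x_s,\qquad f^{(j)}(x)=2\psi(Q_j(x))-\lambda^3\Gamma(x/\lambda).
\]
The function $\psi(\|\cdot\|^2/2)$ has bounded derivatives of orders one to three, uniformly in the dimension. Also $\|\lambda A^{(j)}\|\le37$ and $\lambda^2\sqrt N\le1$. So each $f^{(j)}$ satisfies Assumption~\ref{a2} with absolute constants.

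Give $f^{(1)}$ to $\lfloor n/2\rfloor$ clients and $f^{(2)}$ to the rest, and spread weight $1/2$ evenly over each group. Then $p_i\le2/n$, $\Phi=\psi(Q_1)+\psi(Q_2)-\lambda^3\Gamma(\cdot/\lambda)$ and $\Phi(0)-\inf\Phi\le4$.

\smallskip\noindent{\bf The gradient is large if $a^\top x_N=0$.} Suppose that $a^\top x_N=0$ and $\|\nabla\Phi(x)\|\le\theta\lambda^2$. Let $Q=\max_jQ_j(x)$, so that $\|x\|\le2\sqrt{Q/\lambda}$. Pairing $\nabla\Phi(x)$ with $x$ gives
\[
2Q\psi'(Q)\le C\lambda^2\sqrt N\,\|x\|\le2C\sqrt{cQ}.
\]
If $Q\ge1$, the left side is at least $2\sqrt Q$, which is impossible for small $c$. So $Q<1$. With $w=x/\lambda$, block $s$ of $\nabla\Phi(x)/\lambda^2$ is therefore $Aw_s-\nabla_{w_s}\Gamma(w)$.

Let $s$ be the first index with $a^\top w_s<\theta$. Then
\[
Aw_s=\zeta+\alpha b+\alpha'a,\qquad\|\zeta\|\le\theta,\quad\alpha=\varphi'(b^\top w_s)>0,\quad\alpha'\ge0 .
\]
By \eqref{eq:green}, $\theta>a^\top w_s\ge(\alpha+\alpha')/6-\theta$, so $\alpha+\alpha'<1/4$. Hence $\|w_s\|\le\theta+1/4<1$, which forces $\alpha>1/2$. This contradiction shows that $\|\nabla\Phi(x)\|^2>\epsilon$ whenever $a^\top x_N=0$.

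\smallskip\noindent{\bf Progress per round.} For $m\le l\le2m$, let $V_{s,l}$ be the span of blocks $1,\dots,s-1$ and of the first $l$ coordinates of block $s$. On $V_{s,l}$ we have $a^\top x_{s'}=0$ for all $s'\ge s$. Since $\Lambda(0)=\Lambda'(0)=0$, the map $\nabla\Gamma$ sends $V_{s,l}$ into itself. So does the gradient of any client that does not own the edge $\{l,l+1\}$.

Suppose that all answers from earlier rounds lie in $V_{s,l}$, where $m\le l<2m$. During the next round, a client that does not own $\{l,l+1\}$ stays in $V_{s,l}$. A client that owns it does not own $\{l+1,l+2\}$, and so stays in $V_{s,l+1}$. The method starts in $V_{1,m}$, and $V_{s,2m}\subset V_{s+1,m}$. By induction, any output produced within $Nm$ rounds lies in $V_{N,2m}$, where $a^\top x_N=0$. Such an output is not $\epsilon$-accurate, and $Nm=\Theta(\lambda^{-7/2})=\Theta(\epsilon^{-7/8})$.
\end{proof}

\end{document}
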